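# How many outliers can be identified in a location-scale sample?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagdonavičius and Petkevičius compare outlier identification methods by the mean numbers of masked and swamped observations, with contaminants placed in the Davies–Gather outlier region. We find how many contaminants any method can tolerate under this criterion when location and scale are unknown. The baseline distribution has extreme value index $\gamma\ge0$ and upper $1/n$ quantile $b_n$. It must satisfy a tail condition, which holds for all six families in their paper.

For right outliers, the critical number of regular observations is $1+(1+\gamma+o(1))\ln n/\ln b_n$. For the Cauchy family, four regular observations suffice and three do not. For two-sided outliers, the critical number of contaminants is
$$\frac n2-\frac{1+o(1)}{1+\min(\gamma,1)}\,\frac{\ln n}{\ln\ln n}.$$
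On one side of each threshold we construct a method whose worst-case error is asymptotically the same as with known parameters. On the other side the minimax error grows as a power of $n$, and we find the exponent. By comparison, for right outliers in normal samples at levels $0.05$, the Bagdonavičius–Petkevičius method can mask every contaminant once there are more than about $0.80\,n/\ln n$ of them.

***Keywords—*** Location-scale models; Outlier region; Masking; Swamping; Minimax lower bounds

## 1 Introduction

Davies and Gather [4] defined outliers by their position in an outlier region. They showed that robust one-step rules and outward testing procedures have the highest possible breakdown points. A masking breakdown point concerns arbitrarily remote outliers, so it says little about outliers just beyond the border of the region.

Bagdonavičius and Petkevičius [1] simulate such outliers. Their BP method, based on extreme robust z-scores, needs no upper limit for the number of outliers, and it usually misses fewer of them than its competitors do. We ask how large the number $r$ of outliers can be before the masking and swamping values of [1] must diverge.

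The closest results known to us concern other contamination models for normal data. For arbitrary contaminants, Roquain and Verzelen [8] showed that the oracle Benjamini–Hochberg procedure can be mimicked when $r\ll n/\ln n$, but not when $r\gg n/\ln n$. For stochastically larger contaminants, Carpentier et al. [3] found the rates of location estimation for all $r\le n-1$ when the variance is known. They also controlled the false discovery rate for $r\le0.9n$. For mean-shift contaminants, Kotekal and Gao [6] showed that location is consistently estimable exactly when $n-2r\gg\sqrt n$. Berenguer-Rico, Johansen and Nielsen [2] studied estimation when outliers lie outside the realized range of the regular data. We know of no earlier sharp thresholds for masking and swamping values in the outlier region model.

Section 2 states the model. Section 3 gives the thresholds and the methods attaining them, and Section 4 gives the threshold of the BP method. Proofs are in the Appendix.

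## 2 Outlier regions and minimax error

Let $F_0$ be a known c.d.f. with a continuous positive density $f_0$ on $\mathbf R$, shifted so that its median is $0$. For $\theta=(\mu,\sigma)$ put $F_\theta(x)=F_0((x-\mu)/\sigma)$, with law $P_\theta$ and density $f_\theta$. We write $\bar F=1-F$.

Fix $\bar\alpha\in(0,1)$ and set
$$\alpha_n=1-(1-\bar\alpha)^{1/n},\qquad \lambda=-\ln(1-\bar\alpha)=\lim n\alpha_n,\qquad t_n=F_0^{-1}(1-\alpha_n).$$
The right outlier region is $(\mu+\sigma t_n,\infty)$. The two-sided outlier region is the complement of
$$J_\theta=[F_\theta^{-1}(\alpha_n/2),\,F_\theta^{-1}(1-\alpha_n/2)].$$

Among $X_1,\dots,X_n$, at least $n-r$ observations are *regular*, that is, i.i.d. with law $P_\theta$. The others are *contaminants*. They lie in the outlier region and may depend arbitrarily on each other and on the regular observations. Neither $\theta$ nor the set of regular indices is known.

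As in [1], the masking value $D_{ON}$ of a method is the mean number of contaminants not declared outliers. The swamping value $D_{NO}$ is the mean number of regular observations declared outliers. Define
$$R_n^+(r)=\inf_{\text{methods}}\ \sup\,(D_{ON}+D_{NO}),$$
where the supremum is over all the laws just described, with the right outlier region. Define $R_n(r)$ in the same way with the two-sided region.

If $\theta$ is known, rejecting exactly the observations in the outlier region gives $D_{ON}=0$ and $D_{NO}\le\lambda$. When $r\to\infty$, this worst-case error cannot be improved asymptotically (Lemma A.3). So $\lambda$ is the benchmark.

## 3 Thresholds and methods

### 3.1 Main results

For real $t>1$ consider the normalizing constants of [1]:
$$b_t=F_0^{-1}(1-1/t),\quad a_t=\frac1{tf_0(b_t)},\qquad b_t^*=-F_0^{-1}(1/t),\quad a_t^*=\frac1{tf_0(-b_t^*)}.$$

**Condition B.** For some $A,A^*>0$, one of the following holds as $t\to\infty$:

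a) $\gamma=0$, $a_t\sim A(\ln t)^{-\rho}$ and $a_t^*\sim A^*(\ln t)^{-\rho^*}$, where $\rho,\rho^*\in[0,1]$;

b) $\gamma>0$, $a_t\sim At^\gamma$ and $a_t^*\sim A^*t^\gamma$.

Case a) covers the normal family ($\rho=\rho^*=1/2$), the logistic and Laplace families ($\rho=\rho^*=0$), and both extreme value families of [1] ($\{\rho,\rho^*\}=\{0,1\}$). Case b) covers the Cauchy family ($\gamma=1$) and Student's family with $\nu$ degrees of freedom ($\gamma=1/\nu$).

**Theorem 3.1 (right outliers).** *Suppose that Condition B holds. Let $r_n\to\infty$, $m=n-r_n\ge1$, and*
$$\kappa_n=\frac{(m-1)\ln b_n}{(1+\gamma)\ln n}.$$

*(a) If $\liminf\kappa_n>1$, then $R_n^+(r_n)\to\lambda$. The method of Section 3.2, suitably tuned, has $D_{ON}=o(1)$ and $D_{NO}\le\lambda+o(1)$ uniformly.*

*(b) If $\kappa_n\to\kappa\in[0,1]$, then $R_n^+(r_n)=n^{1-\kappa+o(1)}$.*

*(c) If $\gamma>0$ and $m$ is fixed, then $R_n^+(n-m)\to\lambda$ when $m>2+1/\gamma$, and $R_n^+(n-m)\to\infty$ otherwise.*

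**Theorem 3.2 (two-sided outliers).** *Suppose that Condition B holds. Let $r_n\to\infty$, $\Delta=n/2-r_n>0$, $\Gamma=1+\min(\gamma,1)$, and*
$$\kappa_n=\frac{\Gamma\Delta\ln\ln n}{\ln n}.$$

*(a) If $\liminf\kappa_n>1$, then $R_n(r_n)\to\lambda$. The method of Section 3.3, suitably tuned, has $D_{ON}=o(1)$ and $D_{NO}\le\lambda+o(1)$ uniformly.*

*(b) If $\kappa_n\to\kappa\in[0,1]$, then $R_n(r_n)=n^{1-\kappa+o(1)}$.*

**Table 1.** The thresholds, with $\Lambda=\ln n/\ln\ln n$. Entries depending on $n$ are exact up to a factor $1+o(1)$.

| Distribution | Right outliers: required $n-r$ | Two-sided: required $n/2-r$ |
|---|---|---|
| Normal | $2\Lambda$ | $\Lambda$ |
| Extreme value, c.d.f. $1-e^{-e^x}$ | $\ln n/\ln\ln\ln n$ | $\Lambda$ |
| Extreme value, c.d.f. $e^{-e^{-x}}$ | $\Lambda$ | $\Lambda$ |
| Logistic, Laplace | $\Lambda$ | $\Lambda$ |
| Cauchy | at least $4$ | $\Lambda/2$ |
| Student, $\nu\ge1$ | more than $\nu+2$ | $\nu\Lambda/(\nu+1)$ |

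**Remark 1.** The lower bounds use i.i.d. contaminants that are independent of the regular observations. So the thresholds are unchanged in this narrower model, which is the type simulated in [1].

**Remark 2.** The methods use the bound $r$ but not the actual number of contaminants. A single choice of $r$ near the threshold therefore serves for every smaller number.

**Remark 3.** Left outliers are treated by changing signs, and shape-scale families by taking logarithms.

### 3.2 Identification method for right outliers

The method tests outwards, in the spirit of Rosner [9], but it starts from the two smallest observations. Let $m=n-r\ge2$, fix $0<\beta<1/(1+\gamma)$, and set $L=\lceil(\ln n)^9\rceil$.

Let $2\le k<n$ and $X_{(k)}<X_{(k+1)}$. If $k\le L$, call $k$ a *cut* when
$$T_k=\min_{j\le k}\prod_{i\le k,\ i\ne j}\frac{|X_{(i)}-X_{(j)}|}{X_{(k+1)}-X_{(j)}}\le t_n^{-\beta(\max(k,m)-1)}.\tag{1}$$
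If $k>L$, call $k$ a cut when
$$X_{(k+1)}>\hat\mu_k+\hat\sigma_kt_n\bigl(1-(\ln n)^{-3}\bigr),\tag{2}$$
where $\hat\mu_k,\hat\sigma_k$ solve $\hat\mu_k+\hat\sigma_kF_0^{-1}(j/4)=X_{(\lceil jk/4\rceil)}$ for $j=1,3$.

*Method.* Take the smallest cut $k$ and declare $X_{(k+1)},\dots,X_{(n)}$ outliers. If there is no cut, declare none.

### 3.3 Identification method for the two-sided alternative

Here we collect all explanations that fit the data, an idea taken from the adequacy regions of Davies [5]. Fix an integer $K\ge5$ and put $\eta=1/K$ and $\ell=\ln\ln n$.

The *tail zone* of $\theta$ is the set where $\min(F_\theta,\bar F_\theta)\le(\ln n)^2/n$. An interval $I$ contained in the tail zone has the weight
$$\omega_\theta(I)=\min\Bigl\{2,\ \Bigl(1-\eta-\frac{\ln(nP_\theta(I))}{\ell}\Bigr)_+\Bigr\}.$$
Other intervals have weight $0$. For $S\subset\{1,\dots,n\}$ let $N_S(I)=\#\{i\in S:X_i\in I\}$. Call $(\theta,S)$ *adequate* if:

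- **(A1)** $|S|\ge n-r$, and $X_i\notin J_\theta$ for all $i\notin S$;
- **(A2)** $\bigl|\sqrt{N_S(I)}-\sqrt{|S|P_\theta(I)}\bigr|\le3\sqrt{\ln n}$ for every interval $I$;
- **(A3)** $\sum_jN_S(I_j)\,\omega_\theta(I_j)<(\Gamma-4\eta)\Delta$ for every family of at most $5K$ disjoint intervals $I_j$.

*Method.* Declare $X_i$ an outlier if $i\notin S$ for some adequate pair $(\theta,S)$.

In (A2) and (A3) it suffices to check intervals whose endpoints are observations or $\pm\infty$. Each rejection event is thus a projection of a Borel set, and so is universally measurable.

## 4 Comparison with the BP method

Consider right outliers in normal samples. The BP method takes the median as $\hat\mu$ and the estimator $Q_n$ of Rousseeuw and Croux [10] as $\hat\sigma$. Thus $\hat\sigma$ is the first quartile of the distances $|X_i-X_j|$ divided by $\sqrt2z$, where $z=\Phi^{-1}(5/8)$.

The method can be described as follows. When $k$ observations remain, give the point $x$ the score
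$$\tau_k(x)=\exp\{-((x-\hat\mu)/\hat\sigma-b_k)/a_k\}.$$
Define $s_1<\dots<s_5$ by $F_{\chi^2_{2i}}(2s_i)=1-v_\alpha^+(5)$, where $v^+_\alpha(5)$ is the critical value of [1]. Find the largest $i\le5$ for which the $i$th largest remaining observation has score below $s_i$, taking $i=0$ if there is none. If $i=5$, reject the largest remaining observation and repeat. Otherwise reject the $i$ largest and stop.

**Theorem 4.1.** *Let $F_0=\Phi$, with density $\varphi$. Suppose that there are $r_n\sim\xi n/\ln n$ right contaminants, where $\xi>0$. Set*
$$\xi^*=2z\varphi(z)\ln(s_5/\lambda).$$

*(a) If $\xi<\xi^*$, then with probability tending to one the BP method masks at most four contaminants.*

*(b) If $\xi>\xi^*$ and all contaminants lie within $\sigma/\ln n$ of the border of the outlier region, then with probability tending to one it masks all of them.*

For $\alpha=\bar\alpha=0.05$, the value $v^+_{0.05}(5)=0.9853$ of [1] gives $s_5\approx1.41$ and $\xi^*\approx0.80$. The order $n/\ln n$ comes from the bias of the scale estimator, as it does in [8]. In the model of [8] this barrier holds for every method. Theorem 3.1 shows that in the outlier region model it can be moved to $n-(2+o(1))\ln n/\ln\ln n$.

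## 5 Conclusion

Under Condition B, Table 1 gives the limits of outlier identification in terms of masking and swamping values. Both thresholds come from rare samples that have two conflicting explanations. For right outliers, the smallest values of a clean sample can form a tight cluster that looks like the entire regular sample. For two-sided outliers, two clusters can each claim a majority by sharing a few observations between them.

The methods are asymptotic constructions, and we make no claim about their performance in small samples. We give no efficient algorithm for the two-sided method. Apart from Theorem 3.1(c), we determine the error at $\kappa=1$ only up to a factor $n^{o(1)}$.

## Appendix A. Proofs of the theorems

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line, and they do not depend on $n$, $\theta$ or the contaminants.

### A.1 Preliminary results

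Put $G(v)=F_0^{-1}(1/(1+e^{-v}))$ and $g=G'$. At $x=G(v)$ we have $f_0(x)=F_0(x)\bar F_0(x)/g(v)$.

Condition B says that $g(v)\sim Av^{-\rho}$ or $g(v)\sim Ae^{\gamma v}$ as $v\to\infty$, and similarly at $-\infty$. Hence $G(v)$ has order $v^{1-\rho}$, $\ln v$ (if $\rho=1$), or $e^{\gamma v}$. This has the following consequences.

- The density $f_0$ is bounded, and it has a finite $p$th absolute moment whenever $p>0$ and $p\gamma<1$.
- If $\gamma>0$, then $f_0(y)\asymp(1+|y|)^{-1-1/\gamma}$.
- We have $t_n=G(v_n)$ with $v_n=\ln n+O(1)$, and $t_n\asymp b_n\to\infty$.

Also $G(s\ln\ln n)=o(t_n^\eta)$ for all fixed $s,\eta>0$, and therefore
$$\bar F_0(t_n^\eta)=o((\ln n)^{-s}).\tag{3}$$

**Lemma A.1.** *The following statements and their mirror images hold.*

*(i) If $|v-v'|$ is bounded, then $g(v)\asymp g(v')$ uniformly.*

*(ii) $g(v+s)\ge cg(v)/(1+s)$ for $v,s\ge0$.*

*(iii) If $1\le v\le v'$ and $G(v')\le(1+\delta)G(v)$, then $\min(1,v'-v)\le C\delta v^2$.*

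*(iv) $(x-y)f_0(y)\le C(1+x_+)F_0(x)$ for $y<x$.*

*Proof.* Statements (i) and (ii) follow from the asymptotic form of the positive continuous function $g$. For (iii), use $G(v)\le Cv^2g(v)$ and $G(v')-G(v)\ge cg(v)\min(1,v'-v)$.

For (iv), first let $x=G(u)\le0$ and $y=G(v)$. The mirror image of (ii) gives $x-y\le Cg(v)(1+u-v)^2$. Moreover $f_0(y)\le2e^{v-u}F_0(x)/g(v)$. Multiplying these bounds proves the claim. For $x>0$, use the case $x=0$ and the boundedness of $f_0$. ∎

**Lemma A.2.** *The true parameter and the true set of regular indices satisfy (A2) with probability $1-O(n^{-2})$.*

*Proof.* For a binomial variable $Z$ we have $\mathbf P\{|\sqrt Z-\sqrt{\mathbf EZ}|\ge s\}\le2e^{-s^2}$; see [7]. Apply this with $s=2\sqrt{\ln n}$ to the $O(n^2)$ intervals with endpoints $F_\theta^{-1}(j/n)$, $0\le j\le n$. Any interval lies between two such intervals, the smaller possibly empty, whose expected counts differ from its own by at most $2$. ∎

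**Lemma A.3.** *If $r_n\to\infty$, then $\liminf R_n^+(r_n)\ge\lambda$ and $\liminf R_n(r_n)\ge\lambda$, even when $\theta$ is known.*

*Proof.* Fix $j$. Put $j$ contaminants at uniformly random indices, and draw them independently from $P_\theta$ conditioned on the outlier region. Let $Z$ be the number of regular observations in that region. Given the data, each of the $j+Z$ observations there is regular with probability $Z/(j+Z)$. Any method therefore makes at least $\mathbf E\min(j,Z)$ errors on average. The law of $Z$ tends to the Poisson law with mean $\lambda$. Now let $j\to\infty$. ∎

### A.2 Proof of Theorem 3.1

**Upper bound.** The case $m=1$ follows from $R_n^+\le n$, so let $m\ge2$. We show that for every fixed $\eta\in(0,\beta/2)$ the method satisfies
$$D_{ON}\le o(1)+n(Ct_n^{-\beta})^{m-1},\qquad D_{NO}\le\lambda+o(1)+n(Ct_n^{2\eta-\beta})^{m-1}.\tag{4}$$
Taking $\beta$ near $1/(1+\gamma)$ and $\eta$ small then gives the upper bounds in (a) and (b). Lemma A.3 completes (a).

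By equivariance take $\theta=(0,1)$. Let $Y_1,\dots,Y_M$, $M\ge m$, be the regular observations, and let $k_0$ of them be at most $t_n$. These are the $k_0$ smallest values of the whole sample.

Let $\mathcal E$ be the event of Lemma A.2, and put $\varepsilon=(\ln n)^{-4}$. On $\mathcal E$,
$$MF_0(Y_{(i)})=i\,(1+O(\varepsilon)),\qquad L/4\le i\le M.\tag{5}$$

*Step 1: masking.* Suppose that contaminants exist. Then $X_{(k_0+1)}>t_n$, and nothing is masked if $k_0$ is a cut.

First let $k_0>L$. On $\mathcal E$, applying (A2) to $(-\infty,t_n]$ gives $k_0/M=1+O(\varepsilon)$. By (5), both $\hat\mu_{k_0}$ and $\hat\sigma_{k_0}-1$ are $O(\varepsilon)$. The right side of (2) is then below $t_n$, so $k_0$ is a cut.

Now let $k_0\le L$, and suppose that
$$\Pi=\prod_{i\le M}(1+|Y_i|)<(t_n^{1-\beta}/4)^{M-1}.\tag{6}$$
Then at least two of the $|Y_i|$ are at most $t_n/2$, so $k_0\ge2$. In (1), take $X_{(j)}$ to be the regular observation of least modulus. The factor belonging to any other $Y_i\le t_n$ is at most $4|Y_i|/t_n$. For $Y_i>t_n$ this last quantity exceeds $1$. Hence
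$$T_{k_0}\le(4/t_n)^{M-1}\Pi\le t_n^{-\beta(M-1)}.$$
Since $M\ge\max(k_0,m)$, $k_0$ is a cut.

Put $p=\beta/(1-\beta)$, so that $p\gamma<1$. By Markov's inequality for $\Pi^p$, the bound (6) fails with probability at most $(Ct_n^{-\beta})^{M-1}$. This proves the first part of (4).

*Step 2: false cuts with $k\le L$.* A cut $k\ge k_0$ rejects only values above $t_n$. So consider $k<k_0$, and put $x=Y_{(k+1)}$.

Let $\mathcal E'=\{Y_{(\min(M,L+1))}\le t_n^\eta\}$. Its complement contributes at most $M\,\mathbf P(\mathcal E'^c)$ to the swamping value. This is at most $M^2\bar F_0(t_n^\eta)$ if $M\le2L$, and at most $M2^M\bar F_0(t_n^\eta)^{M/2}$ if $M>2L$. By (3), both bounds are uniformly $o(1)$.

Condition on $Y_{(k+1)}=x\le t_n^\eta$. The $k$ smaller regular observations, in random order, are i.i.d. with density $f_0/F_0(x)$ on $(-\infty,x)$. Let $Z_1,\dots,Z_k$ be their distances from $x$. By Lemma A.1(iv), $\ln Z_i$ has density at most $Ct_n^\eta$.

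Given also $Z_j$, the variables $W_i=|Z_i/Z_j-1|$, $i\ne j$, are independent and satisfy $\mathbf P\{W_i\le w\}\le Ct_n^\eta w$. Hence $\mathbf EW_i^{-(1-\eta)}\le Ct_n^\eta$. Markov's inequality and a union bound over $j$ show that (1) has conditional probability at most
$$k(Ct_n^\eta)^{k-1}t_n^{-(1-\eta)\beta(\max(k,m)-1)}\le(Ct_n^{2\eta-\beta})^{\max(k,m)-1}.$$
The sum over $k\ge2$ is at most $(Ct_n^{2\eta-\beta})^{m-1}$.

*Step 3: false cuts with $k>L$.* Suppose that $\mathcal E$ holds and that $k$ is a cut with $L<k<k_0$. Put $x=Y_{(k+1)}$ and $y_j=Y_{(\lceil jk/4\rceil)}$ for $j=1,3$. By (5),
$$F_0(y_j)/F_0(x)=j/4+O(\varepsilon).$$
By (2), $x-y_3\ge ct_n(y_3-y_1)$. Lemma A.1(iv) now gives
$$\frac13\le\frac{F_0(y_3)-F_0(y_1)}{F_0(x)}\le C(1+x_+)\frac{y_3-y_1}{x-y_3}\le\frac{C(1+x_+)}{t_n}.$$
Thus $x\ge ct_n$. Write $x=G(v)$. Then $v\to\infty$ uniformly, and $v\le v_n$.

It follows that $F_0(y_j)=j/4+O(\varepsilon+e^{-v})$. So $\hat\mu_k$ and $\hat\sigma_k-1$ are $O(\varepsilon+e^{-v})$, and (2) yields
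$$G(v_n)\le\bigl(1+C(\ln n)^{-3}+Ce^{-v}\bigr)G(v).$$
By Lemma A.1(iii), $v_n-v=o(1)$ uniformly. Such a cut therefore rejects only values above a non-random point $t_n'<t_n$ with $\bar F_0(t_n')\sim\alpha_n$. The mean number of regular observations above $t_n'$ is at most $\lambda+o(1)$. This proves (4).

**Lower bound in (b).** Here $m=o(\ln n)$. We use Le Cam's comparison of two mixtures.

Let $G(u)=F_0^{-1}(m/n)$, and map $[G(u-1),G(u)]$ onto $[-1,0]$ by an increasing affine map. The image of $F_0$ is a law $P$ in the family with $P((-\infty,0])=m/n$. By Lemma A.1(i), its conditional density given $(-\infty,0]$ is at least $c$ on $[-1,0]$. Consider two hypotheses.

- $H$: all $n$ observations are regular with law $P$.
- $H'$: there are $m$ regular observations, at uniformly random indices, with $\sigma=1/(4t_n)$ and $\mu$ uniform on $[-3/4,-1/4]$. The contaminants are i.i.d. from $P$ conditioned on $(0,\infty)$.

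Since $\mu+\sigma t_n\le0$, $H'$ is a mixture of laws in the model.

Restrict both hypotheses to samples with exactly $m$ nonpositive values. Under each, the indices of these values are uniformly distributed. The positive values have the same law under both, and they are independent of the rest. Let $p(y)$ and $p'(y)$ be the sub-probability densities of the vector of nonpositive values. Each positive value is regular under $H$ and a contaminant under $H'$, so any decision about it is wrong under one of them. Hence
$$2R_n^+(n-m)\ge(n-m)\int\min(p,p').\tag{7}$$

Put $q=t_n^{\gamma/(1+\gamma)}$. Then $\sigma q\to0$, and $f_0\ge c/t_n$ on $[-q-1,q+1]$. Let
$$B=\{y:\ -5/8\le y_1\le-3/8,\ \ |y_i-y_1|\le\sigma q\ \text{ for }2\le i\le m\}.$$
Since $\binom nm(m/n)^m(1-m/n)^{n-m}\ge e^{-m}$, we have $p\ge c^m$ on $B$. Also on $B$,
$$p'(y)\ge2\int_{|\mu-y_1|\le\sigma}\prod_{i\le m}\frac1\sigma f_0\Bigl(\frac{y_i-\mu}\sigma\Bigr)d\mu\ge c\Bigl(\frac c{\sigma t_n}\Bigr)^{m-1}\ge c^m.\tag{8}$$
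The volume of $B$ is $(2\sigma q)^{m-1}/4$. Thus
$$R_n^+(n-m)\ge nc^mt_n^{-(m-1)/(1+\gamma)}=n^{1-\kappa+o(1)}.$$

**Proof of (c).** Since $t_n\asymp b_n\asymp n^\gamma$, we have $\kappa_n\to\gamma(m-1)/(1+\gamma)$. By (a) and (b), only the case $m=2+1/\gamma$ remains. In that case $m\ge3$.

Define $B_j$ by replacing the conditions on $y_2$ and $y_3$ in $B$ with
$$2^{j-1}\sigma q<|y_2-y_1|\le2^j\sigma q,\qquad|y_3-y_1|\le2^{-j}\sigma q.$$
Use the integers $j\ge1$ with $2^j\le\min(q,1/(4\sigma q))$. This gives at least $c\ln n$ disjoint subsets of $[-1,0]^m$. Each has volume at least $c(\sigma q)^{m-1}\ge c/n$.

The bound (8) still holds on $B_j$, because the factors $2^{\mp j(1+1/\gamma)}$ coming from $y_2$ and $y_3$ cancel. So (7) gives $R_n^+(n-m)\ge c\ln n$. ∎

### A.3 Proof of Theorem 3.2

Write $V_\theta=\ln(F_\theta/\bar F_\theta)$. Then $V_\theta'=1/(\sigma g(V_\theta))$, and $J_\theta=\{|V_\theta|\le w_n\}$ with $w_n=\ln n+O(1)$.

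**Upper bound.**

*Step 1: the true pair is adequate with high probability.* Condition (A1) always holds, and (A2) is covered by Lemma A.2.

For (A3), cover the tail zone by cells of probability $1/(n\ln^2n)$. There are $O(\ln^4n)$ cells. Given disjoint intervals $I_j$ of positive weight, enlarge each to the union $\tilde I_j$ of the cells that it meets. Put $k_j=\lceil\ell\,\omega_\theta(I_j)\rceil\le2\ell+1$. By the definition of the weights,
$$nP_\theta(\tilde I_j)e^{k_j}\le C(\ln n)^{1-\eta}.\tag{9}$$

There are $(\ln n)^{O(K)}$ functions of the form $\psi=\max_{j\le5K}k_j\mathbf 1_{\tilde I_j}$ that satisfy (9). For each of them, with $S$ the regular set,
$$\mathbf E\exp\sum_{i\in S}\psi(X_i)\le\bigl(1+C(\ln n)^{1-\eta}/n\bigr)^n=n^{o(1)}.$$
If (A3) fails, one of these sums is at least $(\Gamma-4\eta)\Delta\ell$. So the true pair is inadequate with probability at most
$$\pi_n=O(n^{-2})+n^{o(1)}e^{-(\Gamma-4\eta)\Delta\ell}.\tag{10}$$

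The next two steps are deterministic. Let $(\theta,S)$ and $(\theta',S')$ be any two adequate pairs, and put $O=J_\theta\cap J_{\theta'}$.

*Step 2: the overlap $O$ cannot be small.* Suppose that $nP_\theta(O)$ and $nP_{\theta'}(O)$ are both at most $\ell\ln n$. We shall partition $\mathbf R$ into at most $5K$ intervals $I$, each satisfying
$$\omega_\theta(I)+\omega_{\theta'}(I)\ge\Gamma-4\eta.\tag{11}$$
Since $|S\cap S'|\ge2\Delta$, the two sums in (A3) then total at least $2(\Gamma-4\eta)\Delta$. This is a contradiction.

Neither of $J_\theta,J_{\theta'}$ contains the other, so assume that $J_\theta$ is the one on the left. Let $x_0$ be the left end of $J_{\theta'}$ and $x_1$ the right end of $J_\theta$. Then
$$n\bar F_\theta(x_0)\le\ell\ln n+\lambda,\qquad nF_{\theta'}(x_1)\le\ell\ln n+\lambda.\tag{12}$$

*Case $\gamma=0$.* The ray $(-\infty,x_0]$ has $\theta'$-weight $1-\eta-o(1)$. The ray $[x_1,\infty)$ has $\theta$-weight $1-\eta-o(1)$. If $x_1\le x_0$, splitting the line at $x_0$ therefore gives (11).

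Otherwise rescale so that $[x_0,x_1]=[0,1]$. By (12), $w_n-V_\theta(0)\le(1+o(1))\ell$. Since $g(v)\sim g(w_n)$ uniformly for $|v-w_n|\le2\ell$, the derivative $V_\theta'$ is constant on $[0,1]$ up to a factor $1+o(1)$. The same holds for $\theta'$. Hence
$$n\bar F_\theta(x)\le(\ln n)^{1-x+o(1)},\qquad nF_{\theta'}(x)\le(\ln n)^{x+o(1)},\qquad0\le x\le1.$$
Divide $[0,1]$ into $K$ equal intervals. The one with endpoints $u$ and $u+\eta$ lies in both tail zones. Its two weights are at least $u-\eta-o(1)$ and $1-u-2\eta-o(1)$. Together with the two outer rays, these intervals satisfy (11).

*Case $\gamma>0$.* By (12), $\mu<x_0$ and $x_1<\mu'$. Rescale so that $\mu=0$ and $\mu'=1$. Then $\sigma,\sigma'\le Cn^{-\gamma}$, and so
$$nf_\theta(x)\le C|x|^{-1-1/\gamma},\qquad nf_{\theta'}(x)\le C|x-1|^{-1-1/\gamma}.$$
Divide the line at the points $\pm\frac12(\ln n)^{-\gamma u}$ and $1\pm\frac12(\ln n)^{-\gamma u}$, for $u=0,\eta,\dots,1$. This gives $4K+4$ intervals. On the two outer rays both weights are at least $1-\eta-o(1)$. On the interval containing $0$ we have $nP_{\theta'}(I)\le C(\ln n)^{-\gamma}$, so its $\theta'$-weight is at least $\Gamma-\eta-o(1)$.

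On any other interval $I\subset[-\frac12,\frac12]$, the value $2|x|$ lies between $(\ln n)^{-\gamma(u+\eta)}$ and $(\ln n)^{-\gamma u}$, for some $u\le1-\eta$. Such an interval lies in both tail zones, and
$$nP_\theta(I)\le C(\ln n)^{u+\eta},\qquad nP_{\theta'}(I)\le C(\ln n)^{-\gamma u}.$$
Its two weights therefore sum to at least
$$(1-u)+\min(2,1+\gamma u)-3\eta-o(1)\ge\Gamma-3\eta-o(1).$$
The intervals in $[\frac12,\frac32]$ are treated symmetrically. This proves (11).

*Step 3: a large overlap forces nearly equal borders.* Write $O=[x_0,x_1]$. We claim that for $\vartheta=\theta$ and for $\vartheta=\theta'$,
$$F_\vartheta(x_0)\le(1+o(1))\alpha_n/2,\qquad\bar F_\vartheta(x_1)\le(1+o(1))\alpha_n/2.\tag{13}$$
We prove this along an arbitrary sequence of samples and adequate pairs, so the $o(1)$ is uniform.

By (A1), every observation in $O$ has its index in $S\cap S'$. Thus (A2) gives, for all intervals $I\subset O$,
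$$\Bigl|\sqrt{|S|P_\theta(I)}-\sqrt{|S'|P_{\theta'}(I)}\Bigr|\le6\sqrt{\ln n}.\tag{14}$$
By Step 2 and (14), $|S|P_\theta(O)\sim|S'|P_{\theta'}(O)\gg\ln n$. Moreover, the two conditional laws on $O$ differ by $o(1)$ uniformly over intervals. Choose $y_1<y_2$ dividing $O$ into three parts, each of conditional probability $1/3+o(1)$ under both laws. Put $Q=(y_1-x_0)/(y_2-y_1)$. We show that for either parameter $\vartheta$,
$$Q\to\infty\iff F_\vartheta(x_0)=o(P_\vartheta(O)).\tag{15}$$

Suppose that $F_\vartheta(x_0)\ge cP_\vartheta(O)$ along a subsequence. Then $F_\vartheta$ and $\bar F_\vartheta$ vary by bounded factors on $[x_0,y_2]$. By Lemma A.1(i), so does $f_\vartheta$. Hence $Q$ is bounded along that subsequence.

Suppose instead that $F_\vartheta(x_0)=o(P_\vartheta(O))$. Let $u_0,u_1,u_2$ be the values of $V_\vartheta$ at $x_0,y_1,y_2$. Then $u_1\le0$, $u_1-u_0\to\infty$ and $u_2-u_1\le C$. Lemma A.1(i) and (ii) give
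$$Q=\frac{\int_{u_0}^{u_1}g}{\int_{u_1}^{u_2}g}\ge c\ln(1+u_1-u_0)\to\infty.$$
This proves (15).

For one of the two parameters, $F_\vartheta(x_0)=\alpha_n/2=o(P_\vartheta(O))$. Since $Q$ does not depend on $\vartheta$, the right side of (15) holds for both parameters. The same argument applies at $x_1$. Hence $P_\theta(O)\to1$ and $P_{\theta'}(O)\to1$.

Let $\zeta\to0$ be the largest of the four probabilities in (13), and put $\delta=\zeta+\sqrt{\ln n/n}$. Applying (14) to $O$ gives $|S|/|S'|=1+O(\delta)$. Applying it to subintervals of $O$ then gives $\sup|F_\theta-F_{\theta'}|=O(\delta)$.

By symmetry and equivariance assume that $\zeta=\bar F_\theta(x_1)$ and $\theta=(0,1)$. Comparing quartiles shows that $\mu'$ and $\sigma'-1$ are $O(\delta)$. Write
$$x_1=\min\{G(w_n),\,\mu'+\sigma'G(w_n)\}=G(v).$$
Then $v\to\infty$, $v\le w_n$, $\zeta\le e^{-v}$ and $G(w_n)\le(1+C\delta)G(v)$. Since $\delta v^2\to0$, Lemma A.1(iii) gives $w_n-v\to0$. This proves (13).

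*Step 4: conclusion.* Suppose that the true pair is adequate. Then every contaminant is rejected. By (A1) and (13), every rejected observation lies in a non-random set of $P_\theta$-probability $(1+o(1))\alpha_n$. Hence
$$D_{ON}\le n\pi_n,\qquad D_{NO}\le\lambda+o(1)+n\pi_n.$$
Taking $K$ large in (10) gives the upper bounds in (a) and (b). Lemma A.3 completes (a).

**Lower bound in (b).** Write $r=r_n$, $d=n-2r=2\Delta$ and $\Lambda=\ln n/\ell$. Then $d\le C\Lambda$. Choose $\theta$ and $\theta'$ so that
$$V_\theta(0)=w_n-\ln\Lambda,\quad V_\theta(1)=w_n,\qquad V_{\theta'}(0)=-w_n,\quad V_{\theta'}(1)=-w_n+\ln\Lambda.$$
Consider two hypotheses, each with $r$ contaminants at uniformly random indices.

- $H$: the regular law is $P_\theta$, and the contaminants are i.i.d. from $P_{\theta'}$ conditioned on $(1,\infty)$.
- $H'$: the regular law is $P_{\theta'}$, and the contaminants are i.i.d. from $P_\theta$ conditioned on $(-\infty,0)$.

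Restrict both to samples with $r$ values below $0$, $d$ values in $[0,1]$ and $r$ values above $1$. The arrangement of indices and the $2r$ outer values then have the same conditional law under both hypotheses, and they are independent of the middle values. The middle values have the sub-probability densities
$$p(y)=\binom{n-r}dF_\theta(0)^r\prod_{i\le d}f_\theta(y_i),\qquad p'(y)=\binom{n-r}d\bar F_{\theta'}(1)^r\prod_{i\le d}f_{\theta'}(y_i).$$
Each outer value is regular under one hypothesis and a contaminant under the other. As in (7),
$$R_n(r)\ge r\int\min(p,p').$$

We now bound the densities on $[0,1]$. If $\gamma=0$, then $V_\theta'\sim\ln\Lambda$ there, as in Step 2. Hence $nf_\theta(x)=\Lambda^{1-x+o(1)}$. If $\gamma>0$, then $\sigma\asymp n^{-\gamma}$ and $-\mu\asymp\Lambda^{-\gamma}$. Hence $nf_\theta(x)\asymp(x+\Lambda^{-\gamma})^{-1-1/\gamma}$. The same formulas hold for $f_{\theta'}$ with $1-x$ in place of $x$. Set
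$$(h,e_1,e_2)=\begin{cases}(1/\ell,\ 1,\ 0),&\gamma=0,\\(\Lambda^{-\gamma},\ 1,\ -\gamma),&0<\gamma<1,\\(1,\ 0,\ 0),&\gamma\ge1.\end{cases}$$
Then $e_1+e_2=2-\Gamma$. Moreover $nhf_\theta\ge\Lambda^{e_1-o(1)}$ on $[0,h]$, and $nhf_\theta\ge\Lambda^{e_2-o(1)}$ on $[1-h,1]$. For $f_{\theta'}$ the two exponents are exchanged.

Integrate over the set where the first $\lceil d/2\rceil$ coordinates lie in $[0,h]$ and the others lie in $[1-h,1]$. We have
$$\binom{n-r}dn^{-d}\ge(2d)^{-d}\ge(C\Lambda)^{-d},\qquad\min\{F_\theta(0)^r,\bar F_{\theta'}(1)^r\}\ge e^{-C\Lambda}.$$
Since $\ln\Lambda\sim\ell$, we obtain
$$\int\min(p,p')\ge e^{-C\Lambda}(C\Lambda)^{-d}\Lambda^{(2-\Gamma-o(1))d/2-O(1)}=n^{-\kappa+o(1)}.$$
Finally $r\sim n/2$, so $R_n(r)\ge n^{1-\kappa+o(1)}$. ∎

### A.4 Proof of Theorem 4.1

Take $\theta=(0,1)$. The contaminants form a fraction $O(1/\ln n)$ of the sample, so $\hat\mu=O_P(1/\ln n)$.

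Fix $u$, and consider the fraction of pairs whose distance is at most $\sqrt2z(1+u/\ln n)$. Pairs of contaminants contribute $O(\ln^{-2}n)$. A mixed pair counts only if its regular member exceeds $t_n-1$, so mixed pairs contribute $o_P(1/\ln n)$. The regular pairs give a bounded U-statistic with variance $O(1/n)$. The fraction is therefore
$$\Bigl(1-\frac{2\xi}{\ln n}\Bigr)\Bigl(2\Phi\Bigl(z+\frac{zu}{\ln n}\Bigr)-1\Bigr)+\frac{o_P(1)}{\ln n}=\frac14+\frac{2z\varphi(z)u-\xi/2+o_P(1)}{\ln n}.$$
It follows that $(\hat\sigma-1)\ln n\to\xi/(4z\varphi(z))$ in probability.

Uniformly for $n-2r_n\le k\le n$, the normal tail formula gives $t_n/a_k\sim2\ln n$ and $(t_n-b_k)/a_k\to-\ln\lambda$. Hence, uniformly for these $k$ and for $x\in[t_n,t_n+1/\ln n]$,
$$\tau_k(x)\to\lambda\exp\Bigl\{\frac{\xi}{2z\varphi(z)}\Bigr\}\quad\text{in probability}.$$
This limit is below $s_5$ if $\xi<\xi^*$, and above $s_5$ if $\xi>\xi^*$. With probability tending to one, at most $2r_n$ observations exceed $t_n$. The stated range of $k$ then covers every step at which one of them remains.

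In case (a), with probability tending to one, all observations above $t_n$ have scores below $s_5$ at all these steps. The method continues to reject while at least five of them remain. So at most four contaminants are masked.

In case (b), with probability tending to one, every contaminant has score above $s_5$ at all these steps. An observation can be rejected only when its score is below $s_5$. So all contaminants are masked. ∎
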